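# A SORTING PROOF OF THE ERROR BOUNDS FOR SUBMODULAR MINIMIZATION WITH A NOISY ORACLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of Ito's error bounds for minimizing a bounded submodular function on $n$ elements from $T$ rounds of $k$ noisy evaluations. The algorithm adds observed marginal values to scores, sorts by score, and cuts at a random threshold. Its analysis is one telescoping sum and uses no convex optimization. The bound $O(n^{3/2}/\sqrt{kT})$ is proved on every distributive lattice of sets. The bound $O(n/\sqrt{kT})$, for $k\ge2$ and submodular noisy oracles, is proved on $2^{[n]}$, and on a sublattice whenever the variance inequality used by Ito holds. That inequality can fail on a sublattice, and the second bound is not claimed in that case.

## TECHNICAL FIELD

This note concerns submodular function minimization from unbiased noisy values, and specifically Theorem 3 of Patent Literature 1.

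## BACKGROUND ART

Patent Literature 1 and its conference version, Non Patent Literature (NPL) 1, apply projected stochastic gradient descent to the Lovász extension. NPL 2 uses this approach for online minimization, NPL 3 for exact oracles, and NPL 4 for tracking a moving minimizer.

The following ideas used below are borrowed.

- The greedy inequality is due to Edmonds (NPL 5). Its consequence for the $\ell_1$ norm appears in NPL 2.
- Sampling marginal values along a chain, and rounding at a random threshold, come from NPL 1 and NPL 2.
- The telescoping sum is the follow-the-perturbed-leader argument (NPL 6) for a yes-or-no decision. Here all elements share one perturbation.
- Sorting by accumulated greedy vectors occurs in the conditional gradient method (NPL 7). On $2^{[n]}$, the procedure below can also be viewed as dual averaging (NPL 8).
- Sorting in place of isotonic projection is used for monotone estimation in NPL 9.

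## CITATION LIST

### Patent Literature

1. S. Ito, US 12,271,837 B2, 2025.

### Non Patent Literature

1. S. Ito, Submodular function minimization with noisy evaluation oracle, NeurIPS 32, 2019.
2. E. Hazan and S. Kale, Online submodular minimization, JMLR 13, 2903–2922, 2012.
3. B. Axelrod, Y. P. Liu and A. Sidford, Near-optimal approximate discrete and continuous submodular function minimization, arXiv:1909.00171.
4. A. A. Farzin, P. Braun and I. Shames, Bandit online submodular minimisation using zeroth-order oracles, arXiv:2611.22130.
5. J. Edmonds, Submodular functions, matroids, and certain polyhedra, in Combinatorial Structures and Their Applications, 1970.
6. A. Kalai and S. Vempala, Efficient algorithms for online decision problems, JCSS 71, 2005.
7. F. Bach, Learning with submodular functions: a convex optimization perspective, arXiv:1111.6453.
8. Y. Nesterov, Primal-dual subgradient methods for convex problems, Mathematical Programming 120, 2009.
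9. V. Chernozhukov, I. Fernández-Val and A. Galichon, Improving point and interval estimates of monotone functions by rearrangement, arXiv:0806.4730.

## SUMMARY

### Technical Problem

The existing proof needs the convexity of the Lovász extension, two formulas for its subgradient, two estimators with separate variance bounds, a convergence theorem for projected descent, and a rounding step. On a sublattice it also needs a Euclidean projection, for which no procedure is given.

### Solution to Problem

Each element accumulates its observed marginal values as a score. Cap all scores at a threshold and add them up. In each round this total changes by the sum of the new observations on the elements below the threshold, except for scores that cross it. A random threshold is rarely crossed.

### Advantageous Effects

One estimator and one calculation give both bounds. No outside result is assumed. The procedure has no step size or projection, and a sublattice requires only a change in the sorting rule.

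## DESCRIPTION OF EMBODIMENTS

### ⟨Problem Setting⟩

Let $L\subseteq2^{[n]}$ be nonempty and closed under union and intersection. Let $f:L\to[-1,1]$ be submodular, with minimizer $X^*$. The oracles $\hat f_1,\dots,\hat f_T:L\to[-1,1]$ are independent random functions with $\mathbb E\hat f_t(X)=f(X)$ for all $X\in L$.

In round $t$, an algorithm chooses $k$ members of $L$ and sees their values under $\hat f_t$. Here $1\le k\le n+1$, and each evaluation takes time $\mathrm{EO}$. The algorithm finally returns some $\hat X\in L$, with error $E_T=f(\hat X)-f(X^*)$.

The following is assumed only where stated.

**⟨Assumption 1⟩** $k\ge2$, and every realization of every $\hat f_t$ is submodular.

### ⟨Marginal Vectors⟩

Write $v(X)=\sum_{i\in X}v_i$ for $v\in\mathbb R^n$. An order $\sigma$ of $[n]$ is *admissible* if its prefixes $S_j=\{\sigma(1),\dots,\sigma(j)\}$, $0\le j\le n$, all belong to $L$. For such an order and a function $h$ on $L$, define the vector $\partial_\sigma h$ by
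$$(\partial_\sigma h)_{\sigma(j)}=h(S_j)-h(S_{j-1}).$$

**⟨Auxiliary Theorem 1⟩** *Let $h:L\to[-1,1]$ be submodular, let $\sigma$ be admissible, and put $g=\partial_\sigma h$. Then*
$$g(Y)\le h(Y)-h(\emptyset)\quad(Y\in L),\qquad\text{with equality if }Y\text{ is a prefix.}\tag{1}$$
*If $L=2^{[n]}$, then also $\|g\|_2^2\le8$.*

*Proof.* For a prefix, the sum $g(Y)$ telescopes. For general $Y$ and $\sigma(j)\in Y$, submodularity applied to $S_{j-1}$ and $Y\cap S_j$ gives
$$g_{\sigma(j)}\le h(Y\cap S_j)-h(Y\cap S_{j-1}).$$
The right side vanishes when $\sigma(j)\notin Y$, so summing gives (1).

If $L=2^{[n]}$, apply (1) to $P=\{i:g_i>0\}$:
$$\|g\|_1=2g(P)-g([n])\le2h(P)-h(\emptyset)-h([n])\le4.$$
Since $|g_i|\le2$, it follows that $\|g\|_2^2\le8$. ∎

### First Example Embodiment

Here $L=2^{[n]}$ and $k\ge2$. Let $G>0$ satisfy
$$\mathbb E\|\partial_\sigma\hat f_t\|_2^2\le G^2\quad\text{for all }t\text{ and all admissible }\sigma.\tag{2}$$

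#### ⟨Procedure of Optimization Method⟩

Split the positions $1,\dots,n$ into $m=\lceil n/(k-1)\rceil$ blocks, each of at most $k-1$ consecutive positions. Start with the score vector $s_1=0$. In round $t=1,\dots,T$:

1. Let $\sigma_t$ list the elements by nondecreasing score $s_t$.
2. Pick a block uniformly at random. Let $d_t$ equal $\partial_{\sigma_t}\hat f_t$ on the elements in that block, and $0$ elsewhere. This requires the values of at most $k$ prefixes.
3. Set $s_{t+1}=s_t+d_t$.

Put $R=G\sqrt{2T/(mn)}$. Independently of the rounds, draw $\theta$ uniformly from $[0,R]$, and set
$$X_t=\{i:s_{t,i}<\theta\}.$$
Return $\hat X=X_\tau$ for an independent uniform $\tau\in[T]$.

**⟨Theorem 1⟩** *The procedure satisfies $\mathbb E[E_T]\le G\sqrt{2mn/T}$.*

*Proof.* Put $g_t=\partial_{\sigma_t}f$. Each element lies in the chosen block with probability $1/m$, so
$$\mathbb E[d_t\mid\theta,\text{ earlier rounds}]=g_t/m,\qquad\mathbb E\|d_t\|_2^2\le G^2/m.\tag{3}$$

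For real numbers $a$ and $d$,
$$d\,\mathbf 1[a<\theta]\le\min(a+d,\theta)-\min(a,\theta)+|d|\,\mathbf 1[\theta\text{ is between }a\text{ and }a+d],\tag{4}$$
where "between" includes the endpoints. Indeed, if $\theta$ is not between them, (4) is an equality. Otherwise, the left side and the difference of minima both lie between $0$ and $d$.

Let $\Phi(s)=\sum_i\min(s_i,\theta)$ be the capped total score. Then
$$\Phi(s_1)=0,\qquad\Phi(s_{T+1})\le n\theta+s_{T+1}(X^*)\le n\theta+\sum_td_t(X^*).$$
Apply (4) with $a=s_{t,i}$ and $d=d_{t,i}$, and sum over $i$ and $t$. Since $\Phi(s_t+d_t)=\Phi(s_{t+1})$, the minima telescope, leaving
$$\sum_t\bigl(d_t(X_t)-d_t(X^*)\bigr)\le n\theta+\sum_{t,i}|d_{t,i}|\,\mathbf 1[\theta\text{ is between }s_{t,i}\text{ and }s_{t,i}+d_{t,i}].\tag{5}$$

Now take expectations. The set $X_t$ is a prefix of $\sigma_t$, determined by $\theta$ and the earlier rounds. By (3) and (1), the $t$-th term on the left has conditional mean
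$$\frac{g_t(X_t)-g_t(X^*)}m\ge\frac{f(X_t)-f(X^*)}m.$$
On the right, $\theta$ is independent of all the rounds. Given the rounds, each indicator therefore equals $1$ with probability at most $|d_{t,i}|/R$. Hence
$$\frac Tm\,\mathbb E[E_T]\le\frac{nR}2+\frac1R\sum_t\mathbb E\|d_t\|_2^2\le\frac{nR}2+\frac{TG^2}{mR}.$$
Substituting the value of $R$ finishes the proof. ∎

### Second Example Embodiment

Now let $L$ be arbitrary, still with $k\ge2$. For the running time, suppose $L$ is supplied as a maximal chain $C_0\subset\dots\subset C_r$, together with a table recording, for each pair $i,j$, whether every member containing $j$ contains $i$.

First make the standard reduction to a lattice with an admissible order. By maximality, $C_0$ and $C_r$ are the least and greatest members of $L$. No $Y\in L$ splits a difference $C_j\setminus C_{j-1}$, since $C_{j-1}\cup(Y\cap C_j)$ would then refine the chain. Treat each difference as one element and discard the other elements. This does not increase $n$ or $m$, and the chain becomes an admissible order $\sigma_1$. If $r=0$, there is nothing to solve. Condition (2) refers to this reduced lattice.

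#### ⟨Procedure of Optimization Method⟩

Only the sorting changes. After adding $d_t$, obtain $(\sigma_{t+1},s_{t+1})$ by insertion sort starting from $\sigma_t$. Suppose the sort meets adjacent elements $i,j$, in that order, where $i$ has the larger score. Let $S$ be the prefix before them.

- If $S\cup\{j\}\in L$, exchange the two elements, each keeping its score.
- Otherwise, leave the elements in place and exchange their scores.

In both cases the list of scores undergoes the usual exchange, so it ends up sorted. The order remains admissible.

**⟨Auxiliary Theorem 2⟩** *This sorting preserves $\Phi(s)$ and does not increase $s(Y)$ for any $Y\in L$. Consequently, Theorem 1 holds on $L$.*

*Proof.* Scores are only permuted, so $\Phi$ is preserved. The first case changes no element's score. In the second case, every $Y\in L$ containing $j$ contains $i$, since otherwise
$$S\cup\{j\}=S\cup\bigl(Y\cap(S\cup\{i,j\})\bigr)\in L.$$
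As $i$ receives the smaller score, $s(Y)$ cannot increase.

Thus $\Phi(s_{t+1})=\Phi(s_t+d_t)$ and $s_{T+1}(X^*)\le\sum_td_t(X^*)$. Also, $X_t$ is a prefix of the admissible order $\sigma_t$. These are the only facts about the update used in the proof of Theorem 1. ∎

The proof also shows that the second case occurs exactly when every member containing $j$ contains $i$. Deciding between the cases thus takes one table lookup.

### ⟨Effects⟩

**⟨Theorem 2⟩** *Let $1\le k\le n+1$. There are algorithms with the following guarantees.*

*(a) On every $L$,*
$$\mathbb E[E_T]\le6\,n^{3/2}/\sqrt{kT}.$$

*(b) On $L=2^{[n]}$, under Assumption 1,*
$$\mathbb E[E_T]\le8\,n/\sqrt{kT}.$$

*(c) On every $L$, if $k\ge2$ and (2) holds for a known $G$,*
$$\mathbb E[E_T]\le\sqrt8\,G\,n/\sqrt{kT}.$$

*The running time is $O((k\,\mathrm{EO}+n\log n)T)$ on $2^{[n]}$. On any other $L$, supplied as above, it is $O(k(\mathrm{EO}+n)T)$.*

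*Proof.* For $k\ge2$ we have $m\le2n/(k-1)\le4n/k$, so Theorem 1 and Auxiliary Theorem 2 give (c). For (b), take $G^2=8$ by Auxiliary Theorem 1. For (a) with $k\ge2$, take $G^2=4n$, which is valid because every marginal value lies in $[-2,2]$.

For $k=1$ and $T\ge2$, run the two-point procedure for $\lfloor T/2\rfloor\ge T/3$ rounds, taking the two values of each round from two successive oracles. Then (3) still holds with $m=n$ and $G^2=4n$, and it is the only fact about the oracles used in Theorem 1. The expected error is at most $\sqrt{24}\,n^{3/2}/\sqrt T$. For $T=1$, any output has error at most $2$.

Each round consists of at most $k$ evaluations, $O(n)$ bookkeeping and one sort. On $2^{[n]}$ the sort takes time $O(n\log n)$. On other lattices, fewer than $k$ entries of a sorted list have changed, so there are at most $kn$ inversions and insertion sort takes time $O(kn)$. Expanding the queries to the original ground set also takes time $O(kn)$. ∎

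### Other Example Embodiments

On $2^{[n]}$, Theorem 2 gives all of Theorem 3 of Patent Literature 1: both error bounds, every $k$, and the running time. On proper sublattices it gives the first error bound in full. It differs from the printed statement in two respects.

**The second error bound.** Patent Literature 1 states this bound for all $L$ under Assumption 1, on the strength of its inequality (12), $\mathbb E\|\hat g_t\|_2^2\le16n/l$. Its estimator $\hat g_t$ keeps $l$ uniformly chosen coordinates of $\partial_\sigma\hat f_t$ and multiplies them by $n/l$. Hence
$$\mathbb E\|\hat g_t\|_2^2=\frac nl\,\mathbb E\|\partial_\sigma\hat f_t\|_2^2,$$
and (12) is exactly condition (2) with $G=4$. Part (c) therefore proves the bound wherever (12) holds. By Auxiliary Theorem 1, this includes all oracles that are restrictions to $L$ of submodular functions $2^{[n]}\to[-1,1]$.

However, (12) is false for general $L$. Take the chain $L=\{[0],[1],\dots,[n]\}$, with $[0]=\emptyset$, and put $\hat f_t([j])=f([j])=(-1)^j$. Every function on a chain is submodular, yet here $\|\partial_\sigma\hat f_t\|_2^2=4n$, which exceeds $16$ for $n>4$. So the original argument does not establish the second bound on arbitrary sublattices under Assumption 1 alone. That case is not proved here either.

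**The running time.** The bound $O(k(\mathrm{EO}+n)T)$ is within the printed $O((k\,\mathrm{EO}+n\log n)T)$ if $k=O(\log n)$ or $\mathrm{EO}=\Omega(n)$. The latter holds whenever the oracle reads its query as an $n$-bit vector. Outside these cases, the printed time is not claimed on proper sublattices. Patent Literature 1 does not show how to compute its projection within that time.
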